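# A Short Proof of the Optimal Price Profile for Influential Nodes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A social network provider that sells access to influencers would like the price of a set of influencers to track the influence of that set. Zhu, Tang and Tang (PVLDB 2020) determined the nonnegative prices, with a prescribed total, that minimize the mean squared difference between price and influence for a uniformly random seed set. Their proof combines an induction on the number of candidates with the Karush–Kuhn–Tucker conditions.

We prove their theorem in a few lines, for every real set function and every nonnegative total, and obtain uniqueness at the same time. The proof computes one mean and one variance and completes a square. It needs no lemma and no theorem of optimization. We also give short proofs of two companion results. One is the closed form of the prices in live-edge diffusion models, when the total is at least the influence of all candidates together. The other is the accuracy of the stopping rule for i.i.d. samples in $[0,1]$ with positive mean. These results are known, and our contribution lies in the proofs.

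## 1. INTRODUCTION

Advertisers in online social networks (OSNs) pay selected users to start marketing campaigns. The value of these users depends on the social graph, which the provider can see and the advertiser cannot. The provider can help by posting a price for each candidate. However, prices add up while audiences overlap, so in general no price list matches the influence of every seed set.

Zhu, Tang and Tang [13] proposed choosing the price list by least squares. Their main theorem [13, Theorem 1] says that the optimal prices are $\max\{0,\lambda-c_i\}$, where the $c_i$ are explicit and $\lambda$ is fixed by the total price. A proof has to deal with two kinds of coupling. The objective contains the product of every pair of prices, and the constraints tie all the prices together. In [13], the first is removed by an induction and the second by the Karush–Kuhn–Tucker (KKT) conditions.

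The fixed total removes both. It makes the mean price of a random seed set constant, and the variance has no cross terms. It also allows $\lambda$ to be moved inside a square at the cost of a constant. On feasible profiles, four times the objective is therefore

$$\text{constant}+\sum_i\big(p_i-(\lambda-c_i)\big)^2,$$

and the theorem can be read off term by term.

Our contributions are the following.

- We prove the optimal price theorem by this identity, for any real set function and any total $b\ge0$ (Theorem 1).
- For live-edge models and $b$ at least the influence of the candidate set, we derive the closed form [13, Corollary 1] from a single probability computation (Corollary 1).
- For i.i.d. samples in $[0,1]$ with positive mean, we prove the stopping rule guarantee [13, Theorem 2] by two uses of Markov's inequality (Theorem 2). The proof also covers the smaller threshold of Chen [4].

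Section 2 discusses earlier work and Section 3 fixes the diffusion model. Section 4 contains the main proof, which does not depend on Section 3. Section 5 treats estimation, Section 6 compares the proofs, and Section 7 concludes.

## 2. RELATED WORK

Hammer and Holzman [8] studied least-squares approximation of set functions by linear functions and showed that the coefficients are Banzhaf values. Ruiz et al. [11] introduced the least square nucleolus of a cooperative game, which adds a prescribed total and individual lower bounds. Alonso-Meijide et al. [1] identified it with a truncated additive normalization of the Banzhaf value. This is the closest earlier statement to the pricing theorem. In their setting the game determines the total and the lower bounds, whereas here the total is a parameter and the lower bounds are zero. Faigle and Grabisch [7] treated equality-constrained problems through the Gram matrix of the membership indicators and a KKT system. The quadratic form in our proof is a special case of the one in [7, Lemma 4.1].

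Shifting and truncating a vector is the classical way to project it onto a simplex [9]. Wang and Carreira-Perpiñán [12] gave a simple KKT proof and also described the alternative of dualizing only the equality constraint. Our completed square is an instance of the Lagrangian sufficiency idea of Everett [6], although we need no result from that work.

Borgs et al. [2] introduced reverse reachable sets. Chen and Teng [3] expressed Shapley centrality by sharing one unit among the members of each such set. We read the random variables of Zhu et al. [13] in the same way. The stopping rule is due to Dagum et al. [5]. Chen [4] proved it correct for a threshold smaller than the one later used in [13]. We keep his threshold and the usual reduction to fixed sample sizes, and we use the standard convexity bound for exponential moments [10]. Our simplification is to treat the two tails with reciprocal bases, which makes the rounding error a one-line estimate.

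## 3. PRELIMINARIES

### 3.1 Influence Spread

Let $G=(V,E)$ be a directed graph with $n$ nodes. A *live-edge model* is a probability distribution on spanning subgraphs $g$ of $G$. The *influence spread* $\sigma(T)$ of $T\subseteq V$ is the expected number of nodes reachable from $T$ in $g$, counting $T$ itself. Independent Cascade is the case in which edges are retained independently.

### 3.2 Reverse Reachable Sets

Draw $g$ and, independently, a uniform node $v\in V$. The *reverse reachable (RR) set* $R$ consists of the nodes from which $v$ can be reached in $g$ [2]. Since $T$ reaches $v$ exactly when $T$ meets $R$, averaging over $v$ gives

$$\sigma(T)=n\Pr[T\cap R\neq\emptyset].\tag{1}$$

## 4. DIVERGENCE FUNCTION & OPTIMAL PRICES

### 4.1 Divergence Function

Let $C=\{s_1,\dots,s_{n_c}\}$ be a nonempty set of candidates and let $b\ge0$. A price profile $p=\langle p_1,\dots,p_{n_c}\rangle$ is *feasible* if all $p_i\ge0$ and $\sum_i p_i=b$.

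Let $S$ be a uniformly random subset of $C$, and let $I_i$ be the indicator of $s_i\in S$. The $I_i$ are independent fair bits. The *divergence function* of [13] is

$$f(p)=\frac1{2^{n_c}}\sum_{T\subseteq C}\Big(\sigma(T)-\sum_{s_i\in T}p_i\Big)^2=\mathbb E\Big[\Big(\sigma(S)-\sum_ip_iI_i\Big)^2\Big].$$

### 4.2 Optimal Price Profile

**Theorem 1** ([13, Theorem 1], with uniqueness). *Let $\sigma$ be any real function on the subsets of $C$, let $b\ge0$, and put*

$$c_i=\frac b2-\frac1{2^{n_c-2}}\sum_{T\subseteq C\setminus\{s_i\}}\sigma(T\cup\{s_i\})=\frac b2-4\,\mathbb E[\sigma(S)I_i].\tag{2}$$

*The equation*

$$\sum_i\max\{0,\lambda-c_i\}=b\tag{3}$$

*has a root $\lambda$. For any root, $p_i^*=\max\{0,\lambda-c_i\}$ is the unique feasible profile that minimizes $f$.*

**Proof.** The left side of (3) is continuous in $\lambda$, vanishes for $\lambda\le\min_i c_i$, and tends to infinity with $\lambda$. So a root exists, and $p^*$ is feasible.

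For any feasible $p$, the price $P=\sum_ip_iI_i$ has mean $b/2$ and variance $\frac14\sum_ip_i^2$. This and (2) give

$$4\,\mathbb E[P^2]=b^2+\sum_ip_i^2,\qquad 8\,\mathbb E[\sigma(S)P]=b^2-2\sum_ic_ip_i.$$

Subtracting, and using $\sum_ip_i=b$ once more,

$$4f(p)=4\,\mathbb E[\sigma(S)^2]+\sum_i\big(p_i^2+2c_ip_i\big)=K+\sum_i\big(p_i-(\lambda-c_i)\big)^2,\tag{4}$$

where $K=4\,\mathbb E[\sigma(S)^2]+2\lambda b-\sum_i(\lambda-c_i)^2$ does not depend on $p$. The unique nonnegative number nearest to $\lambda-c_i$ is $p_i^*$. Hence $f(p)\ge f(p^*)$, with equality only if $p=p^*$. □

We now turn to the closed form in a live-edge model. For an RR set $R$, write $r=|R\cap C|$ and define

$$X_i=2^{1-r}\,\mathbf 1_{\{s_i\in R\}}+\frac{\mathbf 1_{\{r\ge1\}}-r\,2^{1-r}}{n_c},\qquad \mu_i=\mathbb E[X_i].\tag{5}$$

These are the variables of [13, Equation (16)]. An RR set that meets $C$ distributes one unit: each candidate in it receives $2^{1-r}$, and the remainder is shared equally among all candidates. The remainder is nonnegative because $r\le2^{r-1}$ for integers $r\ge1$. Thus

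$$X_i\ge0\quad\text{and}\quad\sum_iX_i=\mathbf 1_{\{r\ge1\}}.\tag{6}$$

**Corollary 1** ([13, Corollary 1]). *In a live-edge model, if $b\ge\sigma(C)$, then*

$$p_i^*=n\mu_i+\frac{b-\sigma(C)}{n_c}=\frac b{n_c}+\frac1{2^{n_c-2}}\sum_{T\subseteq C}\sigma(T)\Big(\mathbf 1_{\{s_i\in T\}}-\frac{|T|}{n_c}\Big).\tag{7}$$

**Proof.** Let $q_i$ be the middle expression in (7). By (6) and (1), the profile $q$ is feasible.

Take $R$ independent of $S$. Given $R$, the set $S\cup\{s_i\}$ misses $R$ with probability $2^{-r}(1-\mathbf 1_{\{s_i\in R\}})$. Hence, by (2) and (1),

$$c_i=\frac b2-2\,\mathbb E[\sigma(S\cup\{s_i\})]=\frac b2-2n+n\,\mathbb E[2^{1-r}]-n\,\mathbb E\big[2^{1-r}\mathbf 1_{\{s_i\in R\}}\big].$$

Comparing with (5), we see that $q_i+c_i$ has the same value $\lambda$ for all $i$. Since $q$ is feasible, $q_i=\max\{0,\lambda-c_i\}$ and $\lambda$ solves (3). Theorem 1 gives $p^*=q$.

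Finally, subtracting from $p_i^*=\lambda-c_i$ its average over $i$ gives

$$p_i^*-\frac b{n_c}=\frac1{n_c}\sum_jc_j-c_i=4\,\mathbb E\Big[\sigma(S)\Big(I_i-\frac{|S|}{n_c}\Big)\Big],$$

which is the last expression in (7). □

## 5. ESTIMATION OF THE PRICES

In the setting of Corollary 1, the prices depend on $i$ only through $\mu_i$. By (6), $X_i\in[0,1]$. Also $\mu_i>0$, because $s_i\in R$ with probability at least $1/n$, and $X_i>0$ on that event.

### 5.1 Stopping Rule

Fix a threshold $\Upsilon>0$. Draw independent RR sets $R_1,R_2,\dots$, and let $X_{i,j}$ be the value of $X_i$ on $R_j$. For each $i$, record

$$\theta_i=\min\Big\{t\ge1:\ \sum_{j=1}^tX_{i,j}\ge\Upsilon\Big\}\quad\text{and return}\quad\tilde\mu_i=\frac{\Upsilon}{\theta_i}.\tag{8}$$

This is Algorithm 1 of [13], with $\theta_i$ counting the samples used, as in the analysis there. Each $\theta_i$ is finite almost surely, since $\mu_i>0$.

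### 5.2 Theoretical Analysis

**Theorem 2** ([13, Theorem 2], with the threshold of [4]). *Let $0<\varepsilon,\delta<1$ and $\kappa=\ln(1+\varepsilon)-\frac{\varepsilon}{1+\varepsilon}$. Let $X_{i,1},X_{i,2},\dots$ be any i.i.d. variables in $[0,1]$ with mean $\mu_i>0$. If $\Upsilon\ge\ln(2/\delta)/\kappa$, then the estimate (8) satisfies*

$$\Pr[(1-\varepsilon)\mu_i\le\tilde\mu_i\le(1+\varepsilon)\mu_i]\ge1-\delta.$$

*In particular, this holds for the threshold of [13],*

$$\Upsilon=(1+\varepsilon)\Big(1+\big(2+\tfrac23\varepsilon\big)\frac{\ln(2/\delta)}{\varepsilon^2}\Big).\tag{9}$$

**Proof.** Drop the index $i$. Put $z=1+\varepsilon$, and let $W_t$ be the sum of the first $t$ samples. Integrating $\frac u{(1+u)^2}\le\frac u{1+u}\le u$ over $[0,\varepsilon]$ gives

$$0<\kappa\le\varepsilon-\ln z\le\varepsilon^2/2.$$

In particular, $\varepsilon^2\Upsilon\ge2\ln2>1$. For $w>0$ and $x\in[0,1]$, convexity gives $w^x\le1+(w-1)x$. By independence,

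$$\mathbb E[w^{W_t}]\le e^{(w-1)t\mu}.\tag{10}$$

*Overestimation.* Let $t=\lfloor\Upsilon/(z\mu)\rfloor$. If $\tilde\mu>z\mu$, then $\theta\le t$, so $W_t\ge\Upsilon$. Markov's inequality and (10) with $w=z$ give

$$\Pr[W_t\ge\Upsilon]\le z^{-\Upsilon}e^{\varepsilon t\mu}\le z^{-\Upsilon}e^{\varepsilon\Upsilon/z}=e^{-\kappa\Upsilon}\le\delta/2.$$

*Underestimation.* Let $t=\lfloor\Upsilon/((1-\varepsilon)\mu)\rfloor$. If $\tilde\mu<(1-\varepsilon)\mu$, then $\theta>t$, so $W_t<\Upsilon$. Moreover,

$$t\mu\ge\frac{\Upsilon}{1-\varepsilon}-1\ge(1+\varepsilon+\varepsilon^2)\Upsilon-1\ge z\Upsilon.$$

Markov's inequality and (10) with $w=1/z$ give

$$\Pr[W_t<\Upsilon]\le z^{\Upsilon}e^{-\varepsilon t\mu/z}\le e^{-(\varepsilon-\ln z)\Upsilon}\le e^{-\kappa\Upsilon}\le\delta/2.$$

Adding the two bounds proves the first assertion.

For (9), it suffices to check the standard inequality

$$(1+\varepsilon)\kappa=(1+\varepsilon)\ln(1+\varepsilon)-\varepsilon\ \ge\ \frac{\varepsilon^2}{2+\frac23\varepsilon}.$$

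Both sides and their first derivatives vanish at $\varepsilon=0$. Their second derivatives are $(1+\varepsilon)^{-1}$ and $(1+\varepsilon/3)^{-3}$, and $(1+\varepsilon/3)^3\ge1+\varepsilon$. □

### 5.3 Choice of the Total Price

Zhu et al. suggest $b=2\,\mathbb E[\sigma(S)]$ and estimate $b-\sigma(C)$ separately. For this choice, the separate estimate can be avoided. By (1), $b=n\,\mathbb E[2-2^{1-r}]$, so

$$b-\sigma(C)=n\,\mathbb E[Y],\qquad Y=\mathbf 1_{\{r\ge1\}}(1-2^{1-r})\ge0.$$

Corollary 1 then gives $p_i^*=n\,\mathbb E[X_i']$, where $X_i'=X_i+Y/n_c\ge X_i$. If $r\le1$, then $X_i'=X_i\le1$. If $r\ge2$, then $n_c\ge2$ and

$$X_i'\le2^{1-r}+\frac{2-(r+1)2^{1-r}}{2}=1-(r-1)2^{-r}\le1.$$

So Theorem 2 applies to the $X_i'$. Run the stopping rule on them with $\delta/n_c$ in place of $\delta$, and multiply the outputs by $n$. With probability at least $1-\delta$, every price is then estimated within relative error $\varepsilon$.

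## 6. COMPARISON OF PROOFS

Table 1 lists what each argument needs. For Theorem 1, the shortest alternative to [13] that we know is obtained by combining [7] with a proof of the simplex projection formula. Our comparison with [1, 11] concerns only their statements, as we have not examined their proofs.

**Table 1: Ingredients of the proofs.**

| Step | Zhu et al. [13] | Other known route | This paper |
|---|---|---|---|
| Separating the objective | Induction on $n_c$, with a shifted set function and three auxiliary functions | Gram matrix of the indicators [7] | Mean and variance of one sum |
| Minimizing it | KKT with $n_c+1$ multipliers | KKT, or optimization of a Lagrangian dual [12] | Nearest nonnegative number |
| Closed form | Two subset counts and a limit in the sample size | None known to us | One conditional probability |
| Stopping rule | A cited martingale inequality and variance bounds | Hoeffding's inequality, with monotonicity and rounding lemmas [4] | Markov's inequality with bases $z$ and $1/z$ |

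Compared with [13], the proof of Theorem 1 drops both the inductive lemma and the KKT argument. Compared with the combined route, the gain is smaller, because the underlying quadratic form is the same. The saving is the separate optimization stage. Identity (4) gives attainment, optimality and uniqueness together, with no appeal to convexity, duality or complementary slackness.

For Theorem 2, Chen's longer analysis [4] also gives results that we do not treat, including a second estimator and sharper implicit thresholds.

## 7. CONCLUSION

For a uniformly random seed set and a fixed total price, the divergence equals a constant plus a sum of squares, one for each candidate. The optimal profile of Zhu, Tang and Tang minimizes all of these squares at once over nonnegative prices. In live-edge models with $b\ge\sigma(C)$, its closed form follows by letting each RR set that meets $C$ distribute one unit. Markov's inequality then suffices to justify the estimation of the resulting shares.
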